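\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\df}{\,\mathrm d}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\pt}{\partial}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{\bf A Sharp Integral Test for the Bang-Bang Property of Degenerate Parabolic Equations with a Control Region Reaching the Degenerate Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
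Yang, Gu, Guo and Shokor proved that the equation $\pt_t\vp-\pt_\theta^2\vp-\pt_r(r^\alpha\pt_r\vp)=\chi_Df$ on a cylinder, with $0<\alpha<1$, is null controllable by bounded controls on space-time sets $D$ of positive measure. They proposed the bang-bang property as an application. We determine how far this application extends when $0\le\alpha<2$ and $D=\{r>\rho(T-t)\}$ reaches the degenerate boundary at time $T$. We assume that $\rho$ is $C^1$ and that $\tau\rho'(\tau)/\rho(\tau)$ has a finite positive limit at $0$. Time optimal null controls are then unique and bang-bang for all nonzero initial states and all control bounds if and only if an explicit integral of Petrovskii type diverges. For $\rho(\tau)=c\tau^\beta$ the condition is $\beta\ge1/(2-\alpha)$, so constant speed gives a counterexample exactly when $\alpha>1$. For $\rho(\tau)^{2-\alpha}=c\,\tau\log(1/\tau)$ the critical constant is $(1-\alpha)(2-\alpha)$ if $\alpha<1$, and $(2-\alpha)^2$ if $\alpha\ge1$.
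\end{abstract}

\section{Introduction}

This paper concerns time optimal null controls for the equation
\begin{equation}\label{eq}
\begin{cases}
\pt_t\vp-\Div(A\nabla\vp)=\chi_Df,&\text{in }\Omega\times(0,\infty),\\
\vp=0,&\text{on }\{r=1\},\\
\vp=0\ \ (\alpha<1),\qquad r^\alpha\pt_r\vp=0\ \ (\alpha\ge1),&\text{on }\{r=0\},\\
\vp(0)=\vp^0,&\text{in }\Omega,
\end{cases}
\end{equation}
in the following setting.

\begin{assumption}[Assumptions and notations]\label{H}
Let $\Omega=\mathbb T\times(0,1)$, with variables $(\theta,r)$, where $\mathbb T$ is the unit circle. Let $\alpha\in[0,2)$ and $A=\operatorname{diag}(1,r^\alpha)$. Fix $T>0$ and a $C^1$ function $\rho:(0,T]\to(0,1)$ such that
\begin{equation}\label{rv}
\lim_{\tau\downarrow0}\frac{\tau\rho'(\tau)}{\rho(\tau)}=\beta\in(0,\infty).
\end{equation}
Put $\rho(\tau)=0$ for $\tau\le0$, and
\[
D=\{(\theta,r,t)\in\Omega\times(0,\infty):r>\rho(T-t)\}.
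\]
The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For $\vp^0\in L^2(\Omega)$ and bounded $f$, we write $\vp(t;f)$ for the solution of \eqref{eq}.
\end{assumption}

For $\vp^0\ne0$ and $s,M>0$, the minimal norm and the minimal time are
\begin{align*}
N(s,\vp^0)&=\inf\{\|f\|_\infty:\vp(s;f)=0\},\\
T^*(M,\vp^0)&=\inf\{s>0:\vp(s;f)=0\text{ for some $f$ with }\|f\|_\infty\le M\}.
\end{align*}
A control with $\|f\|_\infty\le M$ and $\vp(T^*;f)=0$ is \emph{time optimal}. We regard it as a function on $D\cap\{t<T^*\}$, and call it \emph{bang-bang} if $|f|=M$ almost everywhere on this set.

For $0<\alpha<1$, Yang, Gu, Guo and Shokor \cite{YGGS} proved null controllability of \eqref{eq} from space-time sets of positive measure. They close with the remark that the bang-bang property of time and norm optimal controls can then be treated by a standard procedure. This procedure goes back to Mizel and Seidman \cite{MS} and Wang \cite{W}; see \cite{AEWZ,PW,WZu}, and \cite{LWZ} for a recent application to singular potentials. It always works for norm optimal controls. For time optimal controls it requires a translation in time, so it covers cylinders $D=\omega\times(0,\infty)$, but not the general sets allowed in \cite{YGGS}.

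Much less is known without translation invariance. Wang, Xu and Zhang \cite{WXZ} gave a sufficient condition for heat equations with time-dependent potentials, and verified it for potentials $a_1(x)+a_2(t)$. Time-dependent control bounds with approximate targets are treated in \cite{CWY}. Wang and Zhang \cite{WZ} describe the general time-varying problem as open. We are not aware of an earlier explicit necessary and sufficient condition on a moving control region.

To state ours, put
\[
\nu=\frac{|1-\alpha|}{2-\alpha},\qquad h(\tau)=\frac{\rho(\tau)^{2-\alpha}}{(2-\alpha)^2\,\tau},
\]
and
\begin{equation}\label{test}
\cI(\rho)=
\begin{cases}
\displaystyle\int_0^T\tau^{-1-\nu}\,(1+h(\tau))\,e^{-h(\tau)}\df\tau,&0\le\alpha<1,\\[3mm]
\displaystyle\int_0^T\tau^{-2}\,(1+h(\tau))^{2+\nu}\,e^{-h(\tau)}\df\tau,&1\le\alpha<2.
\end{cases}
\end{equation}

\begin{theorem}\label{T1}
Under Assumption \ref{H}, suppose that $\cI(\rho)<\infty$. Then
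\[
U=\Big\{\vp^0\in L^2(\Omega)\setminus\{0\}:N(T,\vp^0)<N(T-,\vp^0):=\lim_{s\uparrow T}N(s,\vp^0)\Big\}
\]
is nonempty and open. If $\vp^0\in U$ and $N(T,\vp^0)<M<N(T-,\vp^0)$, then $T^*(M,\vp^0)=T$, and there are infinitely many time optimal controls with $\|f\|_\infty<M$.
\end{theorem}

\begin{theorem}\label{T2}
Under Assumption \ref{H}, suppose that $\cI(\rho)=\infty$. Then, for every $\vp^0\neq0$, the function $N(\cdot,\vp^0)$ is continuous, and for every $M>0$ there is exactly one time optimal control. It is bang-bang.
\end{theorem}

We say that (BB) holds if the time optimal control is unique and bang-bang for all $\vp^0\ne0$ and $M>0$. Thus (BB) is equivalent to $\cI(\rho)=\infty$. Substitution in \eqref{test} gives the following.

\begin{corollary}
Let Assumption \ref{H} hold, and let $c>0$.

(i) If $\rho(\tau)=c\tau^\beta$ near $0$, then (BB) holds if and only if $\beta\ge1/(2-\alpha)$.

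(ii) If $\rho(\tau)^{2-\alpha}=c\,\tau\log(1/\tau)$ near $0$, then (BB) holds if and only if
\[
c\le(1-\alpha)(2-\alpha)\quad(0\le\alpha<1),\qquad c\le(2-\alpha)^2\quad(1\le\alpha<2).
\]
\end{corollary}

For example, let $T<1$. The region $\{t>T-r^2\}$ satisfies (BB) for the heat equation and violates it for every $\alpha\in(0,2)$. The region $\{t>T-r\}$ violates it exactly when $\alpha>1$. These regions are open and increase with time, and the equation is null controllable from them in every positive time. We do not determine the set $U$ beyond what Theorem \ref{T1} states.

The mechanism is as follows. In the uncontrolled layer, the state may be a generalized heat polynomial small enough for the advancing control to erase it at time $T$. One of its coefficients at $r=0$ then stays away from zero until that time. A control that finishes earlier must cancel this coefficient, and \eqref{test} measures how much a bounded control can change it. The form of \eqref{test} recalls Petrovskii's test for boundary regularity \cite{P}, but the critical profile has a single logarithm instead of an iterated one.

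Section \ref{S2} reduces both theorems to the vanishing of a bilinear form. In Section \ref{S3} we separate variables and settle all times other than $T$. Section \ref{S4} contains the special solutions and kernel estimates, and Section \ref{S5} proves the theorems. The letters $C,c$ denote positive constants that may change from line to line.

\section{Preliminary results}\label{S2}

\subsection{Solution spaces}

Let $\mathcal A$ be the Friedrichs extension of $-\Div(A\nabla\cdot)$ from $C_0^\infty(\Omega)$. It carries the boundary conditions in \eqref{eq}. Put $S(t)=e^{-t\mathcal A}$. Solutions are weak solutions, or equivalently are given by Duhamel's formula. Define
\[
(b,k_*)=(\nu,1)\ \text{ if }\alpha<1,\qquad(b,k_*)=(0,2)\ \text{ if }\alpha\ge1,\qquad q=k_*+b.
\]
Then $0\le b\le\frac12$ and $1<q\le2$. We use the variable
\[
x=\frac{r^{2-\alpha}}{(2-\alpha)^2}\in(0,x_1),\qquad x_1=(2-\alpha)^{-2}.
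\]
The measure $\mathrm dr$ is a constant multiple of $\mathrm d\mu=x^{\nu-2b}\df x$, and
\begin{equation}\label{Lpow}
\pt_r(r^\alpha\pt_r)=\cL:=x\pt_x^2+(1+\nu-2b)\pt_x,\qquad\cL x^{j+b}=j(j+\nu)x^{j+b-1}.
\end{equation}
The product of $x^b$ and a smooth function of $x$ satisfies the boundary condition at $x=0$. Let
\[
\Phi(z)=\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(j+1+\nu)},\qquad\text{so that}\quad\Phi(-z^2/4)=(z/2)^{-\nu}J_\nu(z).
\]
By Fourier--Bessel theory, $\mathcal A$ has an orthogonal basis of eigenfunctions $e_n(\theta)x^b\Phi(-\lambda_kx)$ with eigenvalues $n^2+\lambda_k$. Here $e_n$ is a normalized $\cos n\theta$ or $\sin n\theta$, and $2\sqrt{\lambda_kx_1}$ is the $k$-th positive zero of $J_\nu$. In particular, $S(t)$ is compact and injective for $t>0$, and decays exponentially.

\subsection{Observability and null controllability}

For $0<\alpha<1$, the next lemma follows from \cite[Theorem 1.1]{YGGS}. We need it for $0\le\alpha<2$, so we include a proof by the known method of \cite{AEWZ,Mi,PW}.

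\begin{lemma}\label{obs}
If $D'\subset\Omega\times(0,s)$ has positive measure, then $\|S(s)y\|\le C\iint_{D'}|S(\tau)y|$ for all $y\in L^2(\Omega)$. Hence every $\vp^0$ can be steered to zero at time $s$ by a control that vanishes outside $D'$ and is bounded by $C\|\vp^0\|$.
\end{lemma}

\begin{proof}
We use propagation of smallness \cite{AE,V} in the following form. If $|\pt^{j}V|\le M_0|j|!$ on $\mathbb R^2$ for all multi-indices $j$, and $\omega$ is a subset of positive measure of a disc $O$, then $\sup_O|V|\le CM_0^{1-\vartheta}\|V\|_{L^1(\omega)}^\vartheta$. The constants $C$ and $\vartheta\in(0,1)$ depend only on $O$ and a lower bound for $|\omega|$.

Let $u$ be a combination of eigenfunctions with eigenvalues at most $\lambda$, where $\lambda\ge1$. There are $O(\lambda)$ of these, and their norms are at least $c\lambda^{-(1+\nu)/2}$ because $\Phi(0)>0$. By Poisson's integral for $J_\nu$, all derivatives of $z\mapsto\Phi(-z^2/4)$ are bounded by $\Phi(0)$ on $\mathbb R$. Hence $u=x^bV(\theta,\sqrt x)$ with
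\[
|\pt^jV|\le C\lambda^C(2\sqrt\lambda)^{|j|}\|u\|\le e^{C\sqrt\lambda}|j|!\,\|u\|.
\]
For $\omega\subset\Omega$, apply propagation of smallness to the image of $\omega\cap\{r>|\omega|/(4\pi)\}$ in the variables $(\theta,\sqrt x)$. This gives $\|u\|\le e^{C\sqrt\lambda}\|u\|_{L^1(\omega)}$, with $C$ depending only on $\alpha$ and a positive lower bound for $|\omega|$.

Choose $F\subset(0,s)$ of positive measure on which the slices $D'_\tau$ have measure at least $c$. Put $\delta_j=2^{-j-2}|F|$, and choose $s=s_0>s_1>\cdots$ with $|F\cap(s_{j+1},s_j)|=2\delta_j$. The set $F\cap(s_{j+1}+\delta_j,s_j)$ has measure at least $\delta_j$. For $\tau$ in this set, splitting $S(\tau)y$ at the eigenvalue $\lambda$ gives
\[
\|S(s_j)y\|\le e^{C_1\sqrt\lambda}\Big(\|S(\tau)y\|_{L^1(D'_\tau)}+e^{-\lambda\delta_j}\|S(s_{j+1})y\|\Big),\qquad C_1\ge1.
\]
Take $\sqrt\lambda=K/\delta_j$ with $K=3C_1+\delta_0$, and average in $\tau$. With $a_j=e^{-2C_1K/\delta_j}\|S(s_j)y\|$, we get
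\[
a_j-a_{j+1}\le\iint_{D'\cap\{s_{j+1}<\tau<s_j\}}|S(\tau)y|.
\]
Summation proves the inequality. The control is obtained by applying it to the time reversal of $D'$ and using the Hahn--Banach theorem.
\end{proof}

\subsection{The minimal norm and the bang-bang property}

\begin{lemma}\label{basic}
Let $\vp^0\neq0$, $M>0$ and $N=N(\cdot,\vp^0)$. Then $N$ is finite, nonincreasing and right-continuous. Time optimal controls exist, $0<T^*<\infty$, and $N(T^*)\le M\le N(T^*-)$. Moreover:

(i) If $N(T^*)=M$, the time optimal control is unique and bang-bang.

(ii) If $N(s)<M<N(s-)$, then $T^*=s$, and infinitely many time optimal controls have norm less than $M$.
\end{lemma}

\begin{proof}
By Lemma \ref{obs} and weak-$*$ compactness, $N(s)$ is finite and attained. Extension of controls by zero shows that $N$ is nonincreasing. If $s_n\downarrow s$, a weak-$*$ limit of minimizers at the times $s_n$ gives a state that vanishes after time $s$, and hence at time $s$. Thus $N$ is right-continuous.

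We have $N(s)\ge\|S(s)\vp^0\|/(s|\Omega|^{1/2})$, and $N(s+1)\le C\|S(s)\vp^0\|$ for $s\ge T$. So $N(0+)=\infty$, $N(\infty)=0$ and $T^*=\min\{s:N(s)\le M\}$. This proves the first assertions.

(i) Suppose that an optimal $f$ satisfies $|f|\le M-\e$ on a subset $D'$ of $D\cap\{t<T^*\}$ of positive measure. Take a bounded null control $f_1$ for $\vp^0$ that vanishes outside $D'$. For small $\delta>0$, the null control $(1-\delta)f+\delta f_1$ has norm less than $N(T^*)$, which is impossible. The midpoint of two optimal controls is also bang-bang, so they coincide.

(ii) Clearly $T^*=s$. Let $f$ have minimal norm at time $s$. Lemma \ref{obs} provides null controls on two disjoint sets, and neither is zero. So there is a bounded null control $f_1\ne f$. The controls $(1-\delta)f+\delta f_1$ with small $\delta$ have the required properties.
\end{proof}

It remains to decide when $N$ is left-continuous at $s$. We reverse time by $\tau=s-t$, and write $D^s$ for the image of $D\cap\{t<s\}$.

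\begin{definition}
The space $Z_s$ consists of the functions $\psi\in C((0,s];L^2(\Omega))$ such that $\psi(\tau)=S(\tau-\sigma)\psi(\sigma)$ for $0<\sigma<\tau\le s$ and $\|\psi\|_s:=\iint_{D^s}|\psi|<\infty$.

A null trajectory on $[0,\tau']$, where $0<\tau'\le s$, is a solution $u\in C([0,\tau'];L^2(\Omega))$ of $-\pt_\tau u+\mathcal Au=g$ with $u(0)=0$, whose source $g$ is bounded and vanishes outside $D^s$.
\end{definition}

Elements of $Z_s$ may blow up as $\tau\downarrow0$. Since $\frac{\mathrm d}{\mathrm d\tau}(u,\psi)=-(g,\psi)$, the following limit nevertheless exists:
\begin{equation}\label{B}
B(u,\psi):=\lim_{\tau\downarrow0}(u(\tau),\psi(\tau))=(u(\tau'),\psi(\tau'))+\int_0^{\tau'}(g,\psi)\df\tau.
\end{equation}
We call $s$ \emph{regular} if $B(u,\psi)=0$ for all $\psi\in Z_s$ and all null trajectories $u$ on $[0,s]$. The idea of studying the minimal norm through singular adjoint solutions is due to \cite{WXZ}. We need it in the form of an equivalence.

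\begin{proposition}\label{crit}
The set of $\vp^0$ with $N(s,\vp^0)<N(s-,\vp^0)$ is open. It is empty if and only if $s$ is regular.
\end{proposition}

\begin{proof}
Both quantities are seminorms in $\vp^0$ bounded by $C\|\vp^0\|$, so the set is open. The Hahn--Banach theorem gives
\begin{equation}\label{dual}
N(s,\vp^0)=\sup\{(\vp^0,S(s)y):y\in L^2(\Omega),\ \|S(\cdot)y\|_s\le1\}.
\end{equation}
In the same way, $N(s-\e,\vp^0)$ is the supremum of $(\vp^0,\psi(s))$ over the functions $\psi=S(\cdot-\e)y$ with $\iint_{D^s\cap\{\tau>\e\}}|\psi|\le1$. By Lemma \ref{obs}, these functions satisfy $\|\psi(\sigma)\|\le C_\sigma$ when $\e<\sigma/2$. Since $S(t)$ is compact, any sequence of them with $\e\to0$ has a subsequence that converges in $C([\sigma,s];L^2)$ for every $\sigma>0$. The limit lies in the unit ball of $Z_s$. Conversely, each element of this ball competes in the supremum for every $\e$. Therefore
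\begin{equation}\label{dual2}
N(s-,\vp^0)=\max\{(\vp^0,\psi(s)):\psi\in Z_s,\ \|\psi\|_s\le1\}.
\end{equation}
If $s$ is regular, apply \eqref{B} to the trajectory of a control of minimal norm. It gives $(\vp^0,\psi(s))\le N(s,\vp^0)\|\psi\|_s$, so the set is empty.

Suppose now that the set is empty, and let $\|\psi\|_s=1$. By \eqref{dual}, \eqref{dual2} and separation of convex sets, there are $\psi_n=S(\cdot)y_n$ with $\|\psi_n\|_s\le1$ and $\psi_n(s)\to\psi(s)$. By the compactness above and the injectivity of $S(t)$, we may assume that $\psi_n\to\psi$ in $C([\sigma,s];L^2)$ for every $\sigma>0$. Consequently
\[
\limsup_n\iint_{D^s\cap\{\tau<\sigma\}}|\psi_n|\le\iint_{D^s\cap\{\tau<\sigma\}}|\psi|,
\]
and hence $\|\psi_n-\psi\|_s\to0$. Since $B(u,\psi_n)=(u(0),y_n)=0$, formula \eqref{B} gives $B(u,\psi)=0$.
\end{proof}

\section{Separation of variables}\label{S3}

\begin{lemma}\label{sep}
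The time $s$ is regular if and only if $B(u,\psi)=0$ for all null trajectories $u$ on $[0,s]$ and all $\psi\in Z_s$ that are independent of $\theta$.
\end{lemma}

\begin{proof}
The set $D^s$ is invariant under rotations. So the Fourier components of $\psi\in Z_s$ belong to $Z_s$, and its Fej\'er means converge to $\psi$ both in $\|\cdot\|_s$ and, at $\tau=s$, in $L^2(\Omega)$. By \eqref{B}, it is enough to consider $\psi=e^{-n^2\tau}\psi_n(r,\tau)e_n(\theta)$. Then $\psi_n\in Z_s$, the function $u_n=e^{-n^2\tau}\int_{\mathbb T}ue_n\df\theta$ is a null trajectory, and $(u,\psi)=\int_0^1u_n\psi_n\df r$.
\end{proof}

From now on all functions depend only on $(x,\tau)$. We replace $(\cdot,\cdot)$ by $\langle u,v\rangle=\int uv\df\mu$, which multiplies $B$ by a positive constant. Put
\[
\ell(\tau)=\tau h(\tau),\qquad\gamma=(2-\alpha)\beta.
\]
Then $\tau\ell'/\ell\to\gamma$, so $\ell(\tau)=\tau^{\gamma+o(1)}$ as $\tau\downarrow0$. For $s\le T$ we have $D^s=\{x>\ell(T-s+\tau)\}$. Fix $x_0\in(\sup\ell,x_1)$ and a smooth function $\zeta(x)$ that equals $1$ on $[0,x_0]$ and vanishes near $x_1$.

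Let $s\le T$, and let $u$ be a null trajectory on $[0,s]$. By interior parabolic regularity, $u$ and $u_x$ are bounded on $\operatorname{supp}\zeta'\times[0,s/2]$. Thus $\zeta u$ and $(1-\zeta)u$ are null trajectories on $[0,s/2]$.

\begin{lemma}\label{other}
Every $s\ne T$ is regular. For $s=T$ we have $B((1-\zeta)u,\psi)=0$.
\end{lemma}

\begin{proof}
Suppose that $v$ is the limit in $C([0,\tau'];L^2)$ of null trajectories $v_\delta$ that vanish near $\tau=0$ and have uniformly bounded sources. The sources then converge weakly-$*$, so \eqref{B} gives $B(v,\psi)=\lim B(v_\delta,\psi)=0$.

Extend trajectories by zero to $\tau<0$. The translates $v_\delta(\tau)=v(\tau-\delta)$ provide such an approximation for $v=u$ if $s>T$, with $\tau'=s-T$. They also do so for $v=(1-\zeta)u$ if $s\le T$.

It remains to treat $v=\zeta u$ when $s<T$. The function $l(\tau)=\ell(T-s+\tau)$ is positive and $C^1$ on $[0,s]$. Put $K=1+2\max|l'|/\min l$, $\lambda=1+K\delta$ and
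\[
v_\delta(x,\tau)=v\big(x/\lambda,(\tau-\delta)/\lambda\big),\qquad0\le\tau\le\tau'=\min\{s/2,1/K\}.
\]
For small $\delta$, this function vanishes near $x_1$. The operator $\pt_\tau+\cL$ is homogeneous under dilations, so the source of $v_\delta$ is uniformly bounded. It vanishes unless $\tau\ge\delta$ and $x\ge\lambda l((\tau-\delta)/\lambda)$. For these $\tau$ we have $0\le\tau-(\tau-\delta)/\lambda\le2\delta$, and hence
\[
\lambda\,l((\tau-\delta)/\lambda)\ge l(\tau)-2\delta\max|l'|+K\delta\min l\ge l(\tau).
\]
Thus $v_\delta$ is a null trajectory, and $v_\delta\to v$ as required.
\end{proof}

In the rest of the paper $s=T$, so the control set is $D^T=\{\ell(\tau)<x<x_1\}$.

\section{Special solutions and kernel estimates}\label{S4}

\subsection{The half-line}

By Weber's formula \cite[\S13.31]{Wa}, the semigroup $G_t$ generated by the Friedrichs realization of $\cL$ on $(0,\infty)$ has the kernel
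\begin{equation}\label{G}
G(x,y,t)=(xy)^bt^{-1-\nu}e^{-(x+y)/t}\,\Phi(xy/t^2)
\end{equation}
with respect to $\mu$. It satisfies
\begin{equation}\label{Gest}
\int_0^\infty\big|t^j\pt_t^j(x\pt_x)^iG(x,y,t)\big|\df\mu(y)\le C\big(1+\sqrt{x/t}\big)^i,\qquad i\le1,\ j\le2.
\end{equation}
To see this, put $X=\sqrt{x/t}$, $Y=\sqrt{y/t}$ and $\tilde I(z)=e^{-z}I_\nu(z)$. Then
\[
G=t^{-1}(xy)^{b-\nu/2}e^{-(X-Y)^2}\tilde I(2XY).
\]
The expansions of $I_\nu$ at $0$ and $\infty$ give $|(z\pt_z)^j\tilde I|\le C_j\min\{z^\nu,z^{-1/2}\}$. Treating $X\le1$ and $X\ge1$ separately, we also have
\[
X^{2b-\nu}Y^{1+\nu-2b}\min\{(XY)^\nu,(XY)^{-1/2}\}\le(1+|X-Y|)^C.
\]
So the integrand in \eqref{Gest}, including the measure, is at most $C(1+X)^i(1+|X-Y|)^Ce^{-(X-Y)^2}\df Y$.

For a smooth function $a(\tau)$, set
\begin{equation}\label{flat}
P[a](x,\tau)=\sum_{j\ge0}\frac{(-1)^ja^{(j)}(\tau)\,x^{j+b}}{j!\,\Gamma(j+1+\nu)}.
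\end{equation}
This is the series used in the flatness method \cite{MRR,Mo}. If $a$ is of Gevrey order less than $2$, the series may be differentiated termwise, and \eqref{Lpow} gives $(\pt_\tau+\cL)P[a]=0$.

Let $L_k^\nu$ be the Laguerre polynomial of degree $k$. The generalized heat polynomials and their Appell transforms (see \cite{Ha}) are
\begin{align*}
P_k&=P[\tau^k]=\frac{k!}{\Gamma(k+1+\nu)}\,x^b\tau^kL_k^\nu(x/\tau),\\
E_k&=\frac{(-\pt_\tau)^k}{k!}\big(x^b\tau^{-1-\nu}e^{-x/\tau}\big)=x^b\tau^{-k-1-\nu}e^{-x/\tau}L_k^\nu(x/\tau).
\end{align*}
We have $(\pt_\tau-\cL)E_k=0$. The Hille--Hardy formula \cite[(5.1.15)]{Sz} reads
\begin{equation}\label{HH}
G(x,y,\sigma-\tau)=\sum_{k\ge0}P_k(x,\tau)E_k(y,\sigma),\qquad0<\tau<\sigma.
\end{equation}
Estimating the polynomials term by term, we obtain, with $C$ independent of $k$,
\begin{equation}\label{PE}
|P_k|+x|\pt_xP_k|\le Cx^b(x+\tau)^k,\qquad\int_0^\infty|E_k(y,\sigma)|\df\mu(y)\le C3^k\sigma^{-k-b}.
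\end{equation}
Finally, put
\[
H=1+h,\qquad R(\tau)=\tau H(\tau)=\tau+\ell(\tau),\qquad W_k(\tau)=\tau^{-k-b}H^{k+\nu-b}e^{-h}.
\]
Then $\cI(\rho)=\int_0^TW_{k_*}\df\tau$, and
\begin{equation}\label{W}
\int_{\ell(\tau)}^\infty|E_k|\df\mu=\tau^{-k-b}\int_{h(\tau)}^\infty|L_k^\nu(\xi)|\,\xi^{\nu-b}e^{-\xi}\df\xi\le C_kW_k(\tau)\le C_k'R(\tau)^{-k-b}.
\end{equation}

\subsection{A moving cutoff}

Fix $\tau_1<\min\{1,T/2\}$ such that $2R<x_0$ and $0<\tau R'\le CR$ on $(0,\tau_1]$. If $\gamma\ge1$, then $\tau R'/R\to1$. In that case we fix $\e_0\in(0,\frac18]$ with $q(1-\e_0)>1$, and decrease $\tau_1$ so that
\begin{equation}\label{potter}
(\tau/\sigma)^{1+\e_0}\le R(\tau)/R(\sigma)\le(\tau/\sigma)^{1-\e_0},\qquad0<\tau\le\sigma\le\tau_1.
\end{equation}
In particular, $R^q\le C\tau$ and $H\le C\tau^{-1/8}$ when $\gamma\ge1$.

Let $\eta(x,\tau)=\eta_0(x/R(\tau))$, where $\eta_0$ is smooth, $0\le\eta_0\le1$, $\eta_0=1$ on $[0,1]$ and $\eta_0=0$ on $[\frac32,\infty)$. The derivatives of $\eta$ vanish outside the layer
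\[
\Sigma=\{(x,\tau):R(\tau)\le x\le2R(\tau),\ 0<\tau\le\tau_1\}\subset D^T.
\]
They satisfy $|\pt_\tau\eta|+|\cL\eta|\le C/\tau$ and $x|\eta_x|\le C$.

Let $p$ be a bounded weak solution of $-(\pt_\tau+\cL)p=g$ for $x\le2R(\tau)$ and $0<\tau\le\tau'\le\tau_1$. Assume that $p$ satisfies the boundary condition at $x=0$ and that $g$ vanishes outside $D^T$. Put
\[
[p]=\|g\|_\infty+\sup_{\Sigma\cap\{\tau\le\tau'\}}\big(|p|/\tau+|p_x|\big).
\]
We have
\begin{equation}\label{cut}
-(\pt_\tau+\cL)(\eta p)=\eta g-(\pt_\tau\eta+\cL\eta)p-2x\eta_xp_x,
\end{equation}
and the support of $\eta p$ shrinks to a point as $\tau\downarrow0$. Hence, \emph{if $[p]<\infty$, then $\eta p$ is a null trajectory with source bounded by $C[p]$}. For $P_k$, estimate \eqref{PE} gives
\begin{equation}\label{Pk}
|P_k|/\tau+|\pt_xP_k|\le C(3R(\tau))^{k+b}/\tau\qquad\text{on }\Sigma.
\end{equation}

\subsection{Estimates}

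Let $u$ be a null trajectory on $[0,T]$, and let $g$ be the source of $v=\zeta u$. After extension by zero, $v$ solves the equation on the half-line, so
\begin{equation}\label{duh}
v(\tau)=G_{\tau_1-\tau}v(\tau_1)+\int_\tau^{\tau_1}G_{\sigma-\tau}g(\sigma)\df\sigma.
\end{equation}

\begin{lemma}\label{lip}
The function $v(\tau_1)$ is bounded, and $\|v(\tau)\|_\infty\le C\tau$ for $0<\tau\le\tau_1/2$.
\end{lemma}

\begin{proof}
For the first claim, use \eqref{duh} starting from $T/2$, the bound $|G_tv(x)|\le G(x,x,2t)^{1/2}\|v\|_{L^2(\mu)}$, and the fact that $v$ has bounded support.

Since $v(0)=0$, we have $v(\tau)=v(\tau)-2v(0)+G_\tau v(0)$. Insert \eqref{duh} in each term on the right. By \eqref{Gest}, the part of $g$ with $\sigma<2\tau$ contributes $O(\tau)$. For $\sigma\ge2\tau$, the operator $G_{\sigma-\tau}-2G_\sigma+G_{\sigma+\tau}$ has norm at most $C\tau^2/\sigma^2$ on $L^\infty$. So the rest of $g$ contributes $O(\tau)$, and $v(\tau_1)$ contributes $O(\tau^2)$.
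\end{proof}

Next we remove the terms with $k<k_*$ from the kernel \eqref{HH}. Define
\[
K(x,\tau;y,\sigma)=-P_0(x)E_0(y,\sigma)+\chi_{\{\sigma>\tau\}}\cdot
\begin{cases}
G(x,y,\sigma-\tau),&\alpha<1,\\
G(x,y,\sigma-\tau)-P_1(x,\tau)E_1(y,\sigma),&\alpha\ge1.
\end{cases}
\]
Let $D_1=\{(y,\sigma)\in D^T:\sigma<\tau_1\}$. For $g\in L^\infty(D_1)$, extended by zero, put $\cK g=\iint_{D_1}Kg\df\mu(y)\df\sigma$.

\begin{lemma}\label{ker}
If $\gamma\ge1$, then $|\cK g|/\tau+|\pt_x\cK g|\le C\|g\|_\infty$ on $\Sigma$.
\end{lemma}

\begin{proof}
Let $\|g\|_\infty\le1$ and $(x,\tau)\in\Sigma$. Note that $x\ge\tau$.

First consider $\sigma<16\tau$. By \eqref{Gest}, the term $G$ contributes at most $C\tau$ to $\cK g$. Its contribution to $\pt_x\cK g$ is at most $C\int_0^{16\tau}(x^{-1}+(xt)^{-1/2})\df t\le C$. By \eqref{PE} and \eqref{W},
\[
\big(|P_k|+x|\pt_xP_k|\big)\int_{\ell(\sigma)}^\infty|E_k|\df\mu\le C\big(R(\tau)/R(\sigma)\big)^{k+b},\qquad k=0,1.
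\]
For $k=0$, the right side is at most $C(1+(\tau/\sigma)^{9/16})$ by \eqref{potter}. The term with $k=1$ occurs only for $\sigma>\tau$, where the right side is bounded. In both cases the integral over $\sigma<16\tau$ is at most $C\tau$.

Now let $\sigma\ge16\tau$ and $y>\ell(\sigma)$, and put $\xi=y/\sigma$. By \eqref{potter},
\[
x\le2R(\tau)\le R(\sigma)/4\le(\sigma+y)/4.
\]
On the rectangle $[0,x]\times[0,\tau]$ consider
\[
F(x',\tau')=t^{-1-\nu}e^{-(x'+y)/t}\Phi(x'y/t^2),\qquad t=\sigma-\tau'\in[\sigma/2,\sigma].
\]
Since $x^{-b}P_k$ is a homogeneous polynomial of degree $k$, formula \eqref{HH} is the Taylor expansion of $F$ at the origin, multiplied by $(xy)^b$. Thus $(xy)^{-b}K$ is the remainder after the terms of degree less than $k_*$.

We have $0\le\Phi^{(j)}(z)\le Ce^{2\sqrt z}$ for $z\ge0$, and
\[
-x'-y+2\sqrt{x'y}\le x'-y/2\le(\sigma-y)/4.
\]
So the derivatives of $F$ of order $k_*$ are bounded by $C\sigma^{-1-\nu-k_*}(1+\xi)^Ce^{-\xi/4}$. Taylor's formula gives
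\[
|K|+x|\pt_xK|\le Cx^qy^b\sigma^{-1-\nu-k_*}e^{-\xi/5}.
\]
The $\mu$-integral of the right side over $y>\ell(\sigma)$ is at most
\[
Cx^q\sigma^{-q}e^{-h(\sigma)/6}\le C\big(R(\tau)/R(\sigma)\big)^q\le C(\tau/\sigma)^{q(1-\e_0)}.
\]
As $q(1-\e_0)>1$, the integral over $\sigma\ge16\tau$ is at most $C\tau$. Since $x\ge\tau$, both estimates follow.
\end{proof}

\section{The bang-bang property on the moving region}\label{S5}

By Lemma \ref{basic}, Proposition \ref{crit} and Lemma \ref{other}, both theorems follow once we show that $T$ is regular if and only if $\cI(\rho)=\infty$.

\subsection{The counterexample}

\begin{proof}[Proof of Theorem \ref{T1}]
There is an integer $k$ such that
\begin{equation}\label{choice}
\int_0^TW_k\df\tau<\infty\qquad\text{and}\qquad R(\tau)^{k+b}\le C\tau.
\end{equation}
If $\gamma\ge1$, take $k=k_*$. If $\gamma<1$, then $h=\tau^{\gamma-1+o(1)}$ and $R=\tau^{\gamma+o(1)}$, so any $k$ with $\gamma(k+b)>1$ will do.

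Choose a smooth function $\kappa(\tau)$ that equals $1$ near $0$ and vanishes for $\tau\ge\tau_1/2$. Put
\[
u=\big(\kappa\eta+(1-\kappa)\zeta\big)P_k,\qquad0<\tau\le T.
\]
The cutoff equals $1$ for $x\le\ell(\tau)$ and vanishes near $x_1$. By \eqref{cut}, \eqref{Pk} and \eqref{choice}, $u$ is a null trajectory on $[0,T]$.

The function $F=(\pt_\tau-\cL)(\zeta E_k)$ is bounded, because it vanishes for $x<x_0$. Put
\[
\psi(\tau)=\zeta E_k(\tau)-\int_0^\tau S(\tau-\sigma)F(\sigma)\df\sigma.
\]
This solves the homogeneous equation, and the integral term is $O(\tau)$ in $L^2$. By \eqref{W} and \eqref{choice}, $\psi\in Z_T$. Since $P_kE_k\ge0$, and $\eta=1$ for $x\le\tau$, we get
\[
B(u,\psi)=\lim_{\tau\downarrow0}\langle\eta P_k,E_k\rangle\ge\frac{k!}{\Gamma(k+1+\nu)}\int_0^1L_k^\nu(\xi)^2\,\xi^\nu e^{-\xi}\df\xi>0.
\]
Hence $T$ is not regular.
\end{proof}

\subsection{Sharpness of the counterexample}

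\begin{proof}[Proof of Theorem \ref{T2}]
We have just seen that every $W_k$ is integrable when $\gamma<1$. Hence $\gamma\ge1$, and \eqref{potter} and Lemma \ref{ker} apply. Fix $\psi\in Z_T$. By \eqref{Pk}, the numbers
\[
c_k=B(\eta P_k,\psi)
\]
are defined for $k\ge k_*$. If $H$ is bounded, they are defined for all $k\ge1$.

On $(0,\tau']$ we have $[P_k]\le C(3R(\tau'))^{k-k_*}$ for $k\ge k_*$. Taking $\tau'$ small in \eqref{B} and using \eqref{PE}, we conclude that
\begin{equation}\label{series}
B\Big(\eta\sum_{k\ge k_*}a_kP_k,\psi\Big)=\sum_{k\ge k_*}a_kc_k\qquad\text{whenever }|a_k|\le C^k.
\end{equation}

\medskip
\emph{Step 1. We have $c_k=0$ for all large $k$. If $H$ is bounded, then $c_k=0$ for all $k\ge1$.}

There are arbitrarily small $\e$ with $n:=H(\e)\le2\log(1/\e)$. Otherwise $W_{k_*}\le C\tau^{-1/2}$ near $0$, and $\cI(\rho)$ would be finite. Fix such an $\e$.

The numbers $\frac14n^{1/2}(n+i)^{-3/2}$, $i\ge1$, have sum at most $\frac12$. Convolve the normalized indicator functions of intervals of these lengths, as in \cite[Theorem 1.3.5]{Ho}, and integrate. This gives a smooth function $\kappa$ with
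\[
\kappa=0\text{ on }(-\infty,\tfrac12],\qquad\kappa=1\text{ on }[1,\infty),\qquad|\kappa^{(j)}|\le\big(8n^{-1/2}(n+j)^{3/2}\big)^j.
\]
Let $p_\e=P[\tau^k\kappa(\tau/\e)]$. It vanishes for $\tau\le\e/2$ and equals $P_k$ for $\tau\ge\e$. For $\e/2\le\tau\le\e$ and $x\le2R(\tau)\le2\e n$, Leibniz's rule and \eqref{flat} give
\begin{align*}
|p_\e|+x|\pt_xp_\e|
&\le C_k\e^k\sum_{j\ge0}\frac{\big(Cn^{1/2}(n+j)^{3/2}\big)^j}{j!^2}\\
&\le C_k\e^k\sum_{j\ge0}C^j\Big(\frac{n^{2j}}{j!^2}+\frac{n^{j/2}}{j!^{1/2}}\Big)\le C_k\e^ke^{C_0n}.
\end{align*}
Here we used $j^j\le e^jj!$ and $z^j/j!\le e^z$. The constant $C_0$ does not depend on $k$ or $\e$.

Thus $[p_\e]$ stays bounded along our sequence of $\e$ if $k\ge2C_0+2$, or if $H$ is bounded and $k\ge1$. Since $B(\eta p_\e,\psi)=0$, formula \eqref{B} with $\tau'=\e$ yields
\[
|c_k|=|B(\eta(P_k-p_\e),\psi)|\le C_k\iint_{D^T\cap\{\tau<\e\}}|\psi|\longrightarrow0.
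\]

\medskip
\emph{Step 2. We have $c_k=0$ for all $k\ge k_*$.}

Call $(g,m)$ an \emph{admissible pair} if $g\in L^\infty(D_1)$ and $m$ is a function on $(0,\tau_1]$ of the following kind. If $\alpha<1$, then $m=0$. If $\alpha\ge1$, then $m$ is locally Lipschitz, $m'=-\langle g,E_1\rangle$, and $Hm$ is bounded. In both cases
\begin{equation}\label{pgm}
p_{g,m}:=\cK g+mP_1=\int_\tau^{\tau_1}G_{\sigma-\tau}g(\sigma)\df\sigma+m(\tau_1)P_1-P_0\iint_{D_1}gE_0.
\end{equation}
The last integral converges by \eqref{PE}. The right side shows that $p_{g,m}$ is a solution with source $g$ and is bounded for $x\le x_1$. Lemma \ref{ker} and \eqref{Pk} give $[p_{g,m}]\le C(\|g\|_\infty+\|Hm\|_\infty)$. Hence, by \eqref{B},
\begin{equation}\label{bound}
|B(\eta p_{g,m},\psi)|\le C\big(\|g\|_\infty+\|Hm\|_\infty\big).
\end{equation}

Suppose that $g$ and $m$ vanish near time $0$. By \eqref{HH} and \eqref{PE}, we have $p_{g,m}=\sum_{k\ge k_*}P_k\iint_{D_1}gE_k$ for small $\tau$ and $x\le2R(\tau)$. So \eqref{series} gives
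\begin{equation}\label{rep}
B(\eta p_{g,m},\psi)=\iint_{D_1}g\Psi,\qquad\Psi=\sum_{k\ge k_*}c_kE_k.
\end{equation}
By Step 1, this sum is finite.

Assume that some coefficient is nonzero, and let $j$ be the largest index with $c_j\ne0$. There is $\xi_0\ge1$ such that $|\sum_kc_k\sigma^{-k}L_k^\nu(\xi)|\ge c\sigma^{-j}\xi^j$ for $\xi\ge\xi_0$ and small $\sigma$. Integrating over $h+\xi_0<y/\sigma<h+\xi_0+1$, we obtain
\[
\int_{\ell(\sigma)}^{x_1}|\Psi(y,\sigma)|\df\mu(y)\ge cW_j(\sigma)\ge cW_{k_*}(\sigma)\qquad\text{for small }\sigma.
\]
Let $n$ be large. Since $\cI(\rho)=\infty$, there is $\e\in(0,n^{-2})$ with $\int_\e^{n^{-2}}W_{k_*}\df\sigma=n$. Put $g=\sgn\Psi$ on $D_1\cap\{\e<\sigma<n^{-2}\}$, and $g=0$ elsewhere. If $\alpha\ge1$, put $m(\tau)=-\int_0^\tau\langle g,E_1\rangle\df\sigma$. In that case $W_1\le\sigma W_2$ gives
\[
|m(\tau)|\le Cn\min\{\tau,n^{-2}\}\le C\sqrt\tau,
\]
so $\|Hm\|_\infty$ is bounded independently of $n$. In either case, \eqref{bound} and \eqref{rep} give $cn\le C$ for all large $n$, a contradiction. Hence all the $c_k$ with $k\ge k_*$ vanish.

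\medskip
\emph{Step 3. We have $B(\eta p_{g,m},\psi)=0$ for every admissible pair.}

Choose $\e_j\downarrow0$ as follows. If $H$ is unbounded, require $H(\e_j)=\max_{[\e_j,\tau_1]}H$. Then $m(\e_j)\to m_0:=0$. If $H$ is bounded, require that $m(\e_j)$ converge, and call the limit $m_0$. Put
\[
g_j=g\chi_{\{\sigma>\e_j\}},\qquad m_j=(m-m(\e_j))\chi_{\{\tau>\e_j\}}.
\]
These pairs are admissible, vanish near time $0$, and satisfy $\|g_j\|_\infty+\|Hm_j\|_\infty\le C$. By \eqref{rep} and Step 2, $B(\eta p_{g_j,m_j},\psi)=0$. For $\tau>\e_j$, formula \eqref{pgm} gives
\[
p_{g_j,m_j}=p_{g,m}-m(\e_j)P_1+P_0\iint_{D_1\cap\{\sigma<\e_j\}}gE_0.
\]
So the sources \eqref{cut} converge pointwise and are uniformly bounded. Dominated convergence in \eqref{B} gives $B(\eta(p_{g,m}-m_0P_1),\psi)=0$. If $m_0\ne0$, then $H$ is bounded and $c_1=0$ by Step 1. This proves the claim.

\medskip
\emph{Step 4. Conclusion.}

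Let $u$ be a null trajectory on $[0,T]$, and let $g$ be the source of $v=\zeta u$. Put $a_k=\langle v(\tau_1),E_k(\tau_1)\rangle$. By Lemma \ref{lip} and \eqref{PE}, $|a_k|\le C(3/\tau_1)^k$. For small $\tau$ and $x\le2R(\tau)$, formulas \eqref{duh} and \eqref{HH} give
\begin{equation}\label{dec}
v=\cK g+mP_1+aP_0+\sum_{k\ge k_*}a_kP_k.
\end{equation}
Here $a$ is a constant, $m=0$ if $\alpha<1$, and $m(\tau)=a_1+\int_\tau^{\tau_1}\langle g,E_1\rangle\df\sigma$ if $\alpha\ge1$. By Lemmas \ref{lip} and \ref{ker} and by \eqref{Pk},
\[
mP_1+aP_0=O(\tau)\qquad\text{on }\Sigma\text{ as }\tau\downarrow0.
\]
If $\alpha<1$, then $P_0\ge c\tau^b$ on $\Sigma$ with $b<1$, so $a=0$. If $\alpha\ge1$, then $P_0$ is a nonzero constant and $P_1$ is affine in $x$ with a nonzero constant slope. Subtracting the values at $x=R$ and $x=2R$ shows that $mR=O(\tau)$. Thus $Hm$ is bounded, and again $a=0$.

In both cases $(g,m)$ is admissible. Now \eqref{dec}, \eqref{series} and Steps 2 and 3 show that $\langle\eta v,\psi\rangle\to0$ as $\tau\downarrow0$. On the other hand, Lemma \ref{lip} gives
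\[
|\langle(1-\eta)v,\psi\rangle|\le C\tau\int_{\ell(\tau)}^{x_1}|\psi(x,\tau)|\df\mu(x).
\]
The last integral is an integrable function of $\tau$, so the right side tends to zero along some sequence $\tau\downarrow0$. Since the limit $B(v,\psi)$ exists, it is zero. By Lemmas \ref{other} and \ref{sep}, $T$ is regular.
\end{proof}

\end{document}
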